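# Global optimal feedback in subquadratic time: With emphasis on sparse stochastic problems with a small discount rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We consider discounted stochastic control problems with finitely many states and actions and costs in $[-1,1]$. Let $M$ be the number of state-action pairs, $N$ the number of nonzero transition probabilities and $\gamma$ the discount factor. A randomized algorithm is presented which finds a feedback rule, together with a bounding function certifying that the rule is $\epsilon$-optimal from every state. It uses an expected number of $N^{1+o(1)}M^{5/6}\le N^{11/6+o(1)}$ real arithmetic operations, times a power of $\log(N/(\epsilon(1-\gamma)))$. Nothing is assumed about dimension, mixing or reversibility. The earlier general bounds known to us are either polynomial in $1/(1-\gamma)$ or at least quadratic in the number of states. The main step is a localization inequality for Green's functions of a controlled Markov chain. Applications to harvesting models and to the undiscounted problem are given.

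**Contents**

1. Introduction
2. Some General Least Squares Problems. Sampling and Approximations
3. Dynamic Optimization on a Finite State Space
4. The Principle of Localization
5. Applications
6. Summary and Conclusions

## 1 Introduction

Krotov's principle of extension [2] bounds the value of a control problem by means of a free function, and thereby measures the accuracy of any proposed feedback. Sandal and Berge [1] point out that the principle is useful only if a good function can be determined efficiently. They construct one for a single renewable stock with a small discount rate. We take up the same question for an arbitrary finite stochastic problem, that is, a Markov decision process.

Let there be $n$ states, $M$ state-action pairs and $N$ nonzero transition probabilities. Discretized management models are typically sparse, $N=O(n)$, and have a discount factor $\gamma$ very close to one. Value iteration then costs about $N/(1-\gamma)$ operations [3]. A logarithmic dependence on $1/(1-\gamma)$ is obtained from general linear programming, at a cost of about $(N+n^2)\sqrt n$ [4], or $Mn+n^{5/2}$ [5], or that of multiplying dense matrices [6]. See [7] for a recent account. All these bounds are at least quadratic in $n$. Subquadratic bounds are known for deterministic transitions, where each constraint contains only two unknowns [8, 9].

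Our result, Theorem 4.1, allows arbitrary transitions. A certified $\epsilon$-optimal feedback is found with an expected number of
$$N^{1+o(1)}M^{5/6}\,\ell^{O(1)}\quad\text{operations},\qquad \ell\stackrel{def}{=}\log_2\frac{2N}{\epsilon(1-\gamma)},\tag{1}$$
for costs in $[-1,1]$. For sparse problems this is $n^{11/6+o(1)}\ell^{O(1)}$. To our knowledge it is the first subquadratic bound for general sparse problems that is polylogarithmic in the horizon $1/(1-\gamma)$. We count operations on real numbers, including square roots and random draws. Rounding errors are not analysed.

We follow a central path, which requires about $\sqrt M$ weighted least squares solutions. The weights are discounted action frequencies, and this makes the least squares problems special. In suitable coordinates their matrix is the sum of a matrix with sparse rows, a matrix of low rank and a small remainder.

The proof uses the fast solvers for a fixed Markov chain from [10, 11]. The localization inequality is related to results on electrical flows in undirected graphs [13], and our stopping sets are modelled on those used for such graphs in [14, 15]. The multilevel coordinates resemble those of [16]. Other borrowed techniques are credited where they occur.

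Sec. 2 develops the linear algebra in a general setting. The control problem is introduced in Sec. 3. The *principle of localization* and the main theorem are proved in Sec. 4. Sec. 5 contains applications and Sec. 6 a summary.

## 2 Some General Least Squares Problems. Sampling and Approximations

Throughout, $2\le M\le N\le 2^\ell$, and $\hat O(\cdot)$ hides factors $N^{o(1)}\ell^{O(1)}$. Every random construction succeeds with probability at least $1-2^{-C\ell}$, where the constant $C$ may be chosen freely. This qualification is understood in all propositions.

In this section matrices have $\hat O(M)$ rows and columns. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the sum of the singular values. The *cost* of a matrix is the number of operations needed to multiply it, or its transpose, by a vector.

**Definition 2.1 Solver:** *Put $H_\lambda(Y)=Y^TY+\lambda^2I$. A $\lambda$-solver for $Y$ is a symmetric matrix lying, in the semidefinite order, between two positive absolute constant multiples of $H_\lambda(Y)^{-1}$.*

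We use three standard facts.

**(F1) Random projection [17].** The squared lengths of all rows of a matrix can be estimated within a factor 2 from $O(\ell)$ products with random vectors.

**(F2) Row sampling [18].** Let $Y$ have rows $y_a$, and let $\tau_a\ge y_a^TH_\lambda(Y)^{-1}y_a$. Keep row $a$ independently with probability $p_a=\min(1,C'\ell\tau_a)$, where $C'$ is a large constant, and scale it by $p_a^{-1/2}$. The resulting matrix $RY$ has $O(\ell+\ell\sum_a\tau_a)$ rows, and
$$\tfrac12H_\lambda(Y)\preceq H_\lambda(RY)\preceq 2H_\lambda(Y).\tag{2}$$

**(F3) Chebyshev iteration [19].** Let $H$ be positive definite and $\alpha H^{-1}\preceq Z\preceq\beta H^{-1}$. There is an explicit polynomial $p$ of degree $O(\sqrt{\beta/\alpha}\,\log(2/\delta))$ such that $(1-\delta)H^{-1}\preceq p(ZH)Z\preceq H^{-1}$.

The first proposition uses a device from [20].

**Proposition 2.1 Sampling from a solver** *Let $\|Y\|_*\le T$, $\lambda\le T$ and $\theta\ge1$. Given a $\theta\lambda$-solver $Z$ for $Y$, one can find sampling probabilities that give Eq. (2) with $O(\theta\ell T/\lambda)$ rows. This takes $O(\ell)$ products with $Y$, $Y^T$ and $Z$.*

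**Proof:** Let $H=H_{\theta\lambda}(Y)$. The matrices $ZHZ$ and $H^{-1}$ agree up to constant factors. The numbers $y_a^TZHZy_a$ are the squared row lengths of $YZ[Y^T,\ \theta\lambda I]$, so (F1) estimates them. Since $H\preceq\theta^2H_\lambda(Y)$, multiplying the estimates by $O(\theta^2)$ gives valid $\tau_a$. In terms of the singular values $\sigma_j$ of $Y$, their sum is
$$O(\theta^2)\sum_j\frac{\sigma_j^2}{\sigma_j^2+\theta^2\lambda^2}=O(\theta T/\lambda).$$

Q.E.D.

We next apply recursive preconditioning, in the manner of [19, 21].

**Proposition 2.2 Sparse rows** *Let $B$ be given explicitly, with $\hat O(M)$ nonzero entries and at most $q$ in each row. Suppose $\|B\|_*\le T=\hat O(M)$ and $\lambda\ge q\ge1$. Then a $\lambda$-solver for $B$ of cost $\hat O(M)$ can be built in time $\hat O(M)$.*

**Proof:** Assume $T\ge2$, and put $\theta=2^{\sqrt{\log_2T}}$ and $\lambda_i=\theta^i\lambda$. Let $j=O(\sqrt{\log T})$ be the first index with $\lambda_j\ge T$. Then $Z_j=\lambda_j^{-2}I$ is a $\lambda_j$-solver.

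Given $Z_{i+1}$, Proposition 2.1 supplies a sample $B_i$ with $O(\theta\ell T/\lambda_i)$ rows, satisfying Eq. (2) at $\lambda_i$. Apply (F3) to $H_{\lambda_i}(B_i)$ and $Z_{i+1}$, with $\delta=1/2$. A polynomial of degree $O(\theta)$ gives a $\lambda_i$-solver $Z_i$ for $B$, with constants independent of $i$.

The matrices $B_i,\dots,B_{j-1}$ together touch only $O(q\theta\ell T/\lambda_i)$ columns. The solver $Z_i$ preserves this block of coordinates and is a scalar on the remaining ones. Its cost $t_i$ on the block therefore satisfies, for a constant $C_1$,
$$t_i\le C_1\theta\,\bigl(q\theta\ell T/\lambda_i+t_{i+1}\bigr),\qquad t_j=0.$$
Hence $t_i\le jC_1^{\,j}\theta^2\ell qT/\lambda_i=\hat O(M)$. The construction uses $O(j\ell)$ products of this cost.

Q.E.D.

**Proposition 2.3 Changes of low rank** *Let $Y'=Y+UW$, where $U$ has $r=\hat O(\sqrt M)$ columns, $\|Y\|\le2^{O(\ell)}$ and $\lambda\ge1$. Suppose that $Y$, $U$, $W$ and a $\lambda$-solver for $Y$ have cost $\hat O(N)$. Then a $\lambda$-solver for $Y'$ of cost $\hat O(N)$ can be built in time $\hat O(rN)$.*

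**Proof:** Write $H=H_\lambda(Y)$ and $H'=H_\lambda(Y')$. By (F3) with $\delta=2^{-O(\ell)}$, we obtain $Z$ of cost $\hat O(N)$ such that $H\preceq Z^{-1}\preceq H+\lambda^2I$. We have
$$H'-H=CD,\qquad C=[Y^TU,\ W^T],\qquad D=\begin{pmatrix}W\\U^TY'\end{pmatrix}.$$
Thus $H'\preceq Z^{-1}+CD\preceq2H'$, and Woodbury's formula gives the solver
$$(Z^{-1}+CD)^{-1}=Z-ZC(I+DZC)^{-1}DZ.$$
The middle matrix has order $2r$. It is formed and inverted in time $\hat O(rN+r^3)=\hat O(rN)$, and applied in time $O(r^2)=\hat O(N)$.

Q.E.D.

Rows of small $\ell_1$-norm are nearly sparse, a fact exploited for regression in [22]. Our matrices will be known only through products, so their large entries must first be located. We use the hashing method of [23].

**Proposition 2.4 Recovery of large entries** *Let $Y$ have cost $\hat O(N)$ and let $q\ge1$ be an integer. In time $\hat O(qN)$ one can find $B$, with at most $q$ nonzero entries in each row, such that*
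$$\|Y-B\|_F^2\le\frac4q\sum_a\|y_a\|_1^2.\tag{3}$$

**Proof:** Assign the columns independently and uniformly to $8q$ buckets. For each bucket and each binary digit of the column index, split the bucket according to that digit and sum the columns in each half. This takes $\hat O(q)$ products. Repeat $O(\ell)$ times.

Fix a nonzero row $y$, put $\delta=\|y\|_1/q$, and fix a column $v$. With probability at least $7/8$, the other entries in its bucket have total absolute value at most $\delta$. The bucket sum is then within $\delta$ of $y_v$. If also $|y_v|>\delta$, the digits of $v$ are read off by choosing, for each digit, the half with the larger absolute sum.

Reading one index from every bucket thus gives $O(q\ell)$ candidates, which include all $v$ with $|y_v|>\delta$. The medians over the repetitions estimate all entries within $\delta$. Keep the $q$ candidates with the largest absolute estimates, or all of them if there are fewer.

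Fewer than $q$ entries exceed $\delta$ in absolute value. If a candidate is discarded, some kept estimate is therefore at most $2\delta$ in absolute value. So every entry not kept is at most $3\delta$. The squared error in the row is at most $q\delta^2+3\delta\|y\|_1=4\|y\|_1^2/q$.

Q.E.D.

From now on $\kappa\stackrel{def}{=}\lceil M^{1/3}\rceil$. The preceding results combine as follows.

**Proposition 2.5 Nearly sparse matrices** *Let $X=[X_{\rm c},X_{\rm f}]$ have cost $\hat O(N)$, where $X_{\rm c}$ has $\hat O(\sqrt M)$ columns. Let $B$ be given explicitly with at most $\kappa$ nonzero entries in each row, and suppose*
$$\|X\|_*=\hat O(M),\qquad\|X_{\rm f}-B\|_F^2=\hat O(\kappa^2\sqrt M).\tag{4}$$
*Then a $\kappa$-solver for $X$ of cost $\hat O(N)$ can be built in time $\hat O(N\sqrt M)$.*

**Proof:** Put $E=X_{\rm f}-B$, and estimate its row lengths by (F1). Choose $T=2^j\kappa=\hat O(M)$ with $T\ge\|X\|_*$. Then $T^{-2}I$ is a $T$-solver for $X$. It suffices to pass from a $2\lambda$-solver to a $\lambda$-solver for $\kappa\le\lambda\le T/2$. The old solver is used only for sampling, so the costs of the solvers do not accumulate.

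*The sample.* Proposition 2.1 gives $R$ with $k=\hat O(M/\lambda)$ rows, satisfying Eq. (2) for $X$. The expectation of $\|RE\|_F^2$ is $\|E\|_F^2$. We make $O(\ell)$ draws and keep the one for which its estimate is least, so that $\|RE\|_F=O(\|E\|_F)$. The matrix $RB$ has $k\kappa=\hat O(M)$ nonzero entries. Hence $RE$ has cost $\hat O(N)$.

*The sparse part.* Eq. (2) gives $\sigma_i(RX)\le\sqrt2\,\sigma_i(X)+\lambda$. Therefore
$$\|RB\|_*\le\sqrt2\,T+k\lambda+\sqrt k\,\|RE\|_F=\hat O(M+M^{11/12})=\hat O(M).$$
Proposition 2.2 provides a $\lambda$-solver for $[0,RB]$.

*The remainder.* Apply (F2) to $RE$ at parameter $\kappa$, taking for $\tau_a$ twice the estimated squared row length divided by $\kappa^2$. By Eq. (4) the sample $Q$ has $\hat O(\sqrt M)$ rows. By Eq. (2), $\|REz\|\le\kappa\|z\|$ whenever $Qz=0$. We form $QQ^T$ and its pseudoinverse in time $\hat O(N\sqrt M)$, and put
$$Y=\bigl[RX_{\rm c},\ RB+RE\,Q^T(QQ^T)^+Q\bigr].$$
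Then $\|Y-RX\|\le\kappa\le\lambda$. Thus $H_\lambda(Y)$, $H_\lambda(RX)$ and $H_\lambda(X)$ agree up to constant factors.

Finally, $Y-[0,RB]$ is a product of two matrices of cost $\hat O(N)$, with inner dimension $\hat O(\sqrt M)$. Proposition 2.3 gives the required solver.

Q.E.D.

## 3 Dynamic Optimization on a Finite State Space

Let $\mathcal X$ be a set of $n$ states. State $u$ has its own set $\mathcal A(u)$ of $m_u\ge1$ actions, and $M=\sum_um_u$. Action $a$ costs $c_a\in[-1,1]$ and leads to state $v$ with probability $P_{av}$. The matrix $P$ is given by its $N$ nonzero entries, and $0<\gamma<1$.

A feedback $\pi$ selects one action in every state. Its expected discounted cost is $V^\pi=\sum_{t\ge0}\gamma^tP_\pi^tc_\pi$, and the value function is $V=\min_\pi V^\pi$. For a function $\phi$ on $\mathcal X$ we define
$$(A\phi)_a\stackrel{def}{=}\phi(u)-\gamma\sum_vP_{av}\phi(v),\qquad a\in\mathcal A(u).\tag{5}$$
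By Bellman's equation [3], $V$ is the unique function with $AV\le c$ and equality for some action in each state.

**Definition 3.1 Bounding function:** *We call $\phi$ a bounding function if its slack $s=c-A\phi$ is nonnegative.*

The next proposition is the classical discrete form of the accuracy bound in [1, 2].

**Proposition 3.1 Bounds on accuracy** *For every bounding function $\phi$ and feedback $\pi$,*
$$\phi\le V\le V^\pi\le\phi+\frac{\max_us_{\pi(u)}}{1-\gamma}.\tag{6}$$
*If moreover $f\ge0$ and $A^Tf\ge(1-\gamma)/2$, then*
$$V-\phi\le\frac{2f^Ts}{1-\gamma}.\tag{7}$$

**Proof:** Telescoping gives $V^\pi-\phi=\sum_t\gamma^tP_\pi^ts_\pi$, which proves Eq. (6). For Eq. (7), use $V-\phi\ge0$ and $(A^Tf)^T(V-\phi)\le f^T(c-A\phi)$.

Q.E.D.

It is convenient to extend the problem so that equal use of all actions is stationary.

**Proposition 3.2 Balanced extension** *One can add $O(M)$ actions of cost $3/(1-\gamma)$, with $O(M)$ nonzero probabilities in all, so that $V$ is unchanged and the extended problem satisfies $\sum_aP_{av}=m_v$ for every $v$.*

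**Proof:** Let $\iota_v=\sum_aP_{av}$ in the original problem, and give $v$ an additional $\lceil\iota_v\rceil$ actions. Their total number $K$ is at most $2M$. The numbers $m_v+\lceil\iota_v\rceil-\iota_v$ are positive and sum to $K$. Lay them out as consecutive intervals in $[0,K]$. Let the $j$-th new action lead to $v$ with probability equal to the overlap of $[j-1,j]$ with the interval of $v$.

This gives the stated balance, with at most $K+n$ new entries. Since $|V|\le1/(1-\gamma)$, the inequality $AV\le c$ holds for the new actions. So $V$ still solves Bellman's equation.

Q.E.D.

In Sec. 4 the symbols $M$, $N$, $m$ and $A$ refer to the extended problem. In particular $A^T\mathbf 1=(1-\gamma)m$.

## 4 The Principle of Localization

### 4.1 Weights and Green's Functions

**Definition 4.1 Admissible weights:** *A vector $f$ on the actions is admissible if*
$$A^Tf\ge\frac{1-\gamma}2,\qquad\sum_af_a\le2M,\qquad f_a\ge2^{-C_0\ell},\tag{8}$$
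*where $C_0$ is a fixed large constant. We write $F=\operatorname{diag}(f)$.*

Fix admissible weights, and define the $n\times n$ matrix $L$ by
$$(L\phi)(u)=\sum_{a\in\mathcal A(u)}f_a(A\phi)_a.\tag{9}$$
Its off-diagonal entries are nonpositive. Its row sums are positive, and its column sums are the entries of $A^Tf$. Thus $L$ is diagonally dominant both by rows and by columns. Moreover $\|L\|\le4M$ and $(L+L^T)/2\succeq\frac{1-\gamma}4I$.

For $S\subseteq\mathcal X$, let $G_S$ be the inverse of the restriction of $L$ to $\mathcal X\setminus S$, padded with zeros. Then $G_S\ge0$ entrywise, and
$$G_SL\phi=\phi\quad\text{whenever }\phi=0\text{ on }S.\tag{10}$$
The matrix $K_S\stackrel{def}{=}I-LG_S$ has zero rows outside $S$, and it is nonnegative by the sign pattern of $L$. Its column sums are at most one, because $\mathbf 1^TLG_S\ge0$.

The *reversed chain* moves from $v$ to $u\ne v$ with probability $-L_{uv}/L_{vv}$, and otherwise dies. For $u\notin S$ put
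$$p_S(u,v)\stackrel{def}{=}\frac{G_S(u,v)}{G_S(u,u)},\tag{11}$$
and put $p_S(u,v)=0$ for $u\in S$. For $u\notin S$, the function $p_S(u,\cdot)$ is harmonic for the reversed chain outside $S\cup\{u\}$, vanishes on $S$ and equals one at $u$. Hence $p_S(u,v)$ is the probability that the reversed chain started at $v$ visits $u$ before entering $S$. In particular it decreases when $S$ grows.

We need one further published result.

**(F4) Diagonally dominant systems [10, 11]; see also [12, Theorem 5].** Let a matrix with $O(N)$ nonzero entries and condition number $2^{O(\ell)}$ be diagonally dominant by rows and by columns. For any constant $C$, one can build in time $\hat O(N)$ a linear map of cost $\hat O(N)$ that approximates its inverse with relative error $2^{-C\ell}$ in operator norm.

These solvers perform a fixed number of preconditioned Richardson steps, so they are linear. Transposing a linear computation changes its cost only by a constant factor.

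In the algorithm every $G_S$ is replaced by such a map. All factors multiplying $G_S$ have norm $2^{O(\ell)}$. The only derived quantities that we divide by, or take roots of, are $G_S(u,u)\ge1/(2M)$ and the numbers $\nu_i(v)\ge1$ below. The coordinate matrices of Secs. 4.4 and 4.5 are therefore computed within $2^{-C\ell}$ for any desired $C$, which changes their bounds by at most a factor 2. Sec. 2 is then applied to the computed matrices.

### 4.2 The Localization Inequality

Outside $S$ and its pole, a Green's function satisfies $Lg=0$. By Eq. (9) this says only that the contributions of the actions cancel. The following proposition bounds the contributions themselves.

**Proposition 4.1 Localization** *Let $v\notin S$ and $g=G_S(\cdot,v)$. Then*
$$\sum_{a\in\mathcal A(u)}f_a\,|(Ag)_a|\ \le\ \begin{cases}2p_S(u,v),&u\notin S,\\ K_S(u,v),&u\in S.\end{cases}\tag{12}$$

**Proof:** If $u\in S$, then $g(u)=0$ and $g\ge0$. Every $(Ag)_a$ in the sum is nonpositive, so the sum equals $-(Lg)(u)=K_S(u,v)$.

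Let $u\notin S$, and put $t=g(u)$ and $\bar g=\min(g,t)$. Consider $w\notin S$. If $g(w)\le t$, the sign pattern of $L$ gives $(L\bar g)(w)\ge(Lg)(w)\ge0$. If $g(w)>t$, it gives $(L\bar g)(w)\ge t(L\mathbf 1)(w)\ge0$. Thus $L\bar g\ge0$ outside $S$. By Eq. (10),
$$G_S(u,v)=\bar g(u)\ge G_S(u,u)\,(L\bar g)(u),$$
that is, $(L\bar g)(u)\le p_S(u,v)$.

For $a\in\mathcal A(u)$ we have $(A\bar g)_a\ge\max\{0,(Ag)_a\}$, since $\bar g(u)=g(u)=t$, $\bar g\le t$ and $\bar g\le g$. So the positive parts of the numbers $f_a(Ag)_a$ sum to at most $p_S(u,v)$. The negative parts sum to no more than this, because $(Lg)(u)\ge0$.

Q.E.D.

Summed over $u$, the probabilities $p_S(u,v)$ give the expected number of *distinct* states visited before $S$. Repeated visits do not count. This is why neither the horizon nor a mixing time enters the bounds.

### 4.3 Choosing the Stopping Sets

**Proposition 4.2 Stopping sets** *For every integer $1\le k\le M$, one can find in time $\hat O(N)$ a set $S$ of $O(k\ell)$ states such that*
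$$\max_v\sum_up_S(u,v)=O(\ell M/k),\qquad\max_u\sum_vp_S(u,v)\,m_v\le16M/k.\tag{13}$$

**Proof:** Call the second sum the *load* of $u$. For $u\notin S$ it equals $(G_Sm)(u)/G_S(u,u)$. As in [11], the denominators can be estimated together. Write the symmetric diagonally dominant matrix $(L+L^T)/2$ as $D^TD$, where $D$ has $O(N)$ nonzero entries. For $g=G_S(\cdot,u)$ we have $\|Dg\|^2=g^TLg=G_S(u,u)$. So (F1) and (F4) give all loads within a factor 2 in time $\hat O(N)$.

Start with $S=\emptyset$ and $\mathcal H=\mathcal X$. In each round, add to $S$ a sample of $k$ independent uniform elements of $\mathcal H$. Then retain in $\mathcal H$ only the states whose estimated load exceeds $8M/k$. A discarded state has load at most $16M/k$ from then on. A retained state has load above $4M/k$.

Fix a trajectory of the reversed chain, and list the distinct states of $\mathcal H$ in the order of their first visits. The $j$-th state precedes entry into the enlarged $S$ only if the sample misses the first $j$ states. This has probability at most
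$$e^{-jk/|\mathcal H|}.\tag{14}$$
The sum over $j\ge1$ is at most $|\mathcal H|/k$. Hence the expected total load on $\mathcal H$ is at most $M|\mathcal H|/k$, and the expected number of retained states is at most $|\mathcal H|/4$. After $O(\ell)$ rounds $\mathcal H$ is empty. This proves the second bound.

For the first bound, use Eq. (14) in the first round, with $j=\lceil C_2\ell M/k\rceil$. For each starting state, the probability over both the sample and the trajectory of visiting $j$ distinct states before $S$ is at most $e^{-C_2\ell}$. Markov's inequality and a union bound show that, except with probability $n^2e^{-C_2\ell}$ over the sample, this conditional probability is at most $1/n$ for every starting state. The expected number of distinct states visited is then at most $j+1$.

Q.E.D.

### 4.4 A Multilevel Representation

Let $h=\lceil\log_2M\rceil$, $S_0=\emptyset$ and $S_h=\mathcal X$. For $0<i<h$, let $S_i$ be the union of the sets of Proposition 4.2 for $k=2,4,\dots,2^i$. The sets are nested, $|S_i|=O(2^i\ell)$, and $S_i$ satisfies Eq. (13) with $k=2^i$. We abbreviate $G_{S_i}$, $K_{S_i}$, $p_{S_i}$ to $G_i$, $K_i$, $p_i$. By Eq. (10),
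$$G_{i-1}K_i=G_{i-1}-G_i,\qquad\text{and hence}\qquad L^{-1}=\sum_{i=1}^hG_{i-1}K_i.\tag{15}$$

**Definition 4.2 Multilevel coordinates:** *Put $\nu_i=K_im$. Let $\Psi_i$ have the columns $\sqrt{\nu_i(v)}\,G_{i-1}(\cdot,v)$ for $v\in S_i$. We set $\Psi=[\Psi_1,\dots,\Psi_h]$ and $X=FA\Psi$.*

Notice that $\nu_i\ge1$ on $S_i$ and $\sum_v\nu_i(v)\le M$. The matrices $\Psi$ and $X$ have $\hat O(M)$ columns and cost $\hat O(N)$.

**Proposition 4.3 Properties of the representation**

1. *For every vector $d$ there is a $z$ with $\Psi z=L^{-1}d$ and $\|z\|^2\le h\sum_vd_v^2/m_v$.*
2. *A $\kappa$-solver for $X$ of cost $\hat O(N)$ can be built in time $\hat O(N\sqrt M)$.*

**Proof:** Put $z_i(u)=(K_id)(u)/\sqrt{\nu_i(u)}$ for $u\in S_i$. Eq. (15) gives $\Psi z=L^{-1}d$. By the Cauchy–Schwarz inequality,
$$z_i(u)^2\le\sum_vK_i(u,v)\,d_v^2/m_v.$$
Summing over $u$ and $i$ proves the first assertion.

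For the second, write $FA\Psi_i=X_i'+X_i''$. Here $X_i''$ keeps the rows of the actions at states in $S_{i-1}$, and $X_i'$ keeps the other rows. By Eq. (12), column $v$ of $X_i''$ has $\ell_1$-norm at most $\sqrt{\nu_i(v)}$. Therefore
$$\|X_i''\|_F^2\le M.\tag{16}$$
Let $x_a$ denote the rows of $X_i'$. For $u\notin S_{i-1}$, Eq. (12) and the Cauchy–Schwarz inequality give
$$\sum_{a\in\mathcal A(u)}\|x_a\|_1^2\le4\Bigl(\sum_{v\in S_i}p_{i-1}(u,v)\sqrt{\nu_i(v)}\Bigr)^2\le4\Bigl(\sum_{v\in S_i}p_{i-1}(u,v)\nu_i(v)\Bigr)\Bigl(\sum_{v\in S_i}p_{i-1}(u,v)\Bigr).$$
By Eq. (15), $G_{i-1}\nu_i\le G_{i-1}m$. The first factor on the right is thus at most the load of $u$, which is $O(M2^{-i})$. By Eq. (13), the second factor sums over $u$ to $|S_i|\cdot O(\ell M2^{-i})=O(\ell^2M)$. Consequently
$$\|X_i'\|_F^2\le\sum_a\|x_a\|_1^2=O(\ell^2M^22^{-i}).\tag{17}$$

The block $FA\Psi_i$ has rank at most $|S_i|$. Eqs. (16) and (17) give $\|FA\Psi_i\|_*\le\sqrt{|S_i|}\,\|FA\Psi_i\|_F=\hat O(M)$. Hence $\|X\|_*=\hat O(M)$.

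Let $X_{\rm c}$ consist of the blocks with $2^i\le\sqrt M$, so that it has $\hat O(\sqrt M)$ columns. The other blocks form $X_{\rm f}=X'+X''$. By Eq. (17), the squared $\ell_1$-norms of the rows of $X'$ sum to $\hat O(M^{3/2})$. Apply Proposition 2.4 to $X'$ with $q=\kappa$. Together with Eq. (16) this gives
$$\|X_{\rm f}-B\|_F^2=\hat O(M^{3/2}/\kappa+M)=\hat O(\kappa^2\sqrt M).$$
Thus Eq. (4) holds, and Proposition 2.5 applies.

Q.E.D.

### 4.5 Changing the Weights

The representation remains useful after the weights have changed, provided that only a few of them change much.

**Proposition 4.4 Least squares** *Let $\bar f$ be admissible. After a preparation taking time $\hat O(N\sqrt M)$, the following can be done deterministically in time $\hat O(N\kappa)$.*

*Let $f$ be admissible, with $\frac12\le f_a/\bar f_a\le2$ for all but $O(\kappa)$ actions. Let $\Pi$ be the orthogonal projection onto the range of $FA$. Given a vector $r$ and a tolerance $\zeta\ge2^{-O(\ell)}$, find $\Delta$ such that $w=r-FA\Delta$ satisfies*
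$$\|w\|\le\|r\|,\qquad\|\Pi w\|\le\zeta\|r\|.\tag{18}$$

**Proof:** The preparation consists in building $L$, $\Psi$, $X$ and the $\kappa$-solver for the weights $\bar f$.

Let $J$ be the set of exceptional actions and $\mathcal J$ the set of their states. Put $\Lambda^2=\sum_a(\bar f_a/f_a)^2\le2^{O(\ell)}$. Append to $\Psi$ the columns $\Lambda L^{-1}(\cdot,u)$ for $u\in\mathcal J$. Call the result $\Psi^+$, and set $Y=FA\Psi^+$.

We first bound $Y$ from below. Let $y=FA\phi$ and $d=L\phi$, so that $d_u=\sum_{a\in\mathcal A(u)}(\bar f_a/f_a)y_a$. Then
$$d_u^2\le4m_u\sum_{a\in\mathcal A(u)}y_a^2\quad(u\notin\mathcal J),\qquad d_u^2\le\Lambda^2\sum_{a\in\mathcal A(u)}y_a^2\quad(u\in\mathcal J).$$
Represent the part of $d$ outside $\mathcal J$ by Proposition 4.3, and the part on $\mathcal J$ by the appended columns. This gives $y=Yz$ with $\|z\|^2\le(4h+1)\|y\|^2$. Since $\|y\|^2=z^TY^Ty$, it follows that
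$$YY^T\succeq\eta^2\Pi,\qquad\eta\stackrel{def}{=}\frac1{2\sqrt{4h+1}}.\tag{19}$$
The factor 2 allows for the error in (F4). The columns of the computed $Y$ still lie exactly in the range of $FA$.

Next we build a solver. Let $\hat f$ equal $f$ on $J$ and $\bar f$ elsewhere, and put $\hat Y=\hat FA\Psi^+$. Then $\hat Y^T\hat Y$ and $Y^TY$ agree within a factor 4. The matrix $\hat Y$ differs from $[X,0]$ only in $O(\kappa)$ rows and $O(\kappa)$ columns. Proposition 2.3 therefore gives, in time $\hat O(N\kappa)$, a $\kappa$-solver for $Y$ of cost $\hat O(N)$.

We have $H_\eta(Y)\preceq H_\kappa(Y)\preceq(\kappa/\eta)^2H_\eta(Y)$. By (F3) we obtain $Z$ of cost $\hat O(N\kappa)$ with $\frac12H_\eta(Y)^{-1}\preceq Z\preceq H_\eta(Y)^{-1}$. Eq. (19) then implies
$$\tfrac14\Pi\preceq YZY^T\preceq\Pi.$$
Start from $\Delta=0$ and repeatedly add $\Psi^+ZY^Tw$ to $\Delta$. Each repetition leaves $(I-\Pi)w$ unchanged and multiplies $\|\Pi w\|$ by at most $3/4$. So $O(\ell)$ repetitions suffice.

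Q.E.D.

### 4.6 The Global Solution

We now improve a bounding function by short steps along a central path, as in [24]. Reusing a solver while few weights have changed goes back to [25].

**Theorem 4.1 Optimal feedback in subquadratic time** *Consider a finite problem with $M$ state-action pairs, $N$ nonzero transition probabilities, costs in $[-1,1]$ and discount factor $\gamma\in(0,1)$. Let $0<\epsilon<1$. A randomized algorithm returns a bounding function $\phi$ and a feedback $\pi$ such that*
$$\phi\le V\le V^\pi\le\phi+\epsilon\quad\text{in every state}.\tag{20}$$
*The output is always correct. The expected number of real arithmetic operations is $N^{1+o(1)}M^{5/6}\ell^{O(1)}$, with $\ell$ as in Eq. (1).*

**Proof:** Pass to the balanced extension. Products of vectors are taken componentwise. We maintain $f>0$, a function $\phi$ with slack $s$, and a number $\mu>0$, such that
$$\|fs/\mu-\mathbf 1\|\le\tfrac14,\qquad\|A^Tf-(1-\gamma)m\|_\infty\le\frac{1-\gamma}2.\tag{21}$$
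Initially take $f=\mathbf 1$, $\mu=12\sqrt M/(1-\gamma)$ and $\phi\equiv-\mu/(1-\gamma)$. Then $s=c+\mu\mathbf 1$ and $A^Tf=(1-\gamma)m$, so Eq. (21) holds. We decrease $\mu$ until
$$\mu\le\frac{\epsilon(1-\gamma)^2}{3M}.\tag{22}$$

*Admissibility.* Eq. (21) gives $s>0$ and $A^Tf\ge(1-\gamma)/2$. Summing the entries of $A^Tf$ gives $\sum_af_a\le2M$. By Proposition 3.1,
$$0\le V-\phi\le\frac{3M\mu}{1-\gamma}.\tag{23}$$
Hence $s\le2^{O(\ell)}$ and $f_a\ge3\mu/(4s_a)\ge2^{-O(\ell)}$. So the weights are admissible throughout.

*One step.* Put $\mu'=(1-\frac1{10\sqrt M})\mu$ and $r=fs/\mu'-\mathbf 1$. Then $\|r\|\le(\frac14+\frac1{10})/\frac9{10}<\frac12$. Find $\Delta$ and $w$ satisfying Eq. (18), and set
$$\phi'=\phi+\mu'\Delta,\qquad f'=f(\mathbf 1-w)>0.$$
The new slack satisfies $fs'/\mu'=\mathbf 1+w$. Therefore
$$\|f's'/\mu'-\mathbf 1\|=\|w^2\|\le\tfrac14.$$
Moreover $A^Tf'-A^Tf=-(FA)^T\Pi w$, whose norm is at most $4M\zeta$.

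There are $O(\ell\sqrt M)$ steps. We choose $\zeta=2^{-O(\ell)}$ so that these changes of $A^Tf$ sum to at most $(1-\gamma)/2$. Then Eq. (21) is preserved.

*The number of operations.* Group the steps into periods of $t=\lceil M^{1/6}\rceil$ steps. At the start of each period, carry out the preparation of Proposition 4.4 for the current weights $\bar f$.

Since $\|w\|\le\frac12$, one step changes the vector $\log f$ by at most 1 in Euclidean norm. Within a period, at most $t^2/(\ln2)^2=O(\kappa)$ ratios $f_a/\bar f_a$ therefore lie outside $[\frac12,2]$ at any time. So Proposition 4.4 applies at every step.

A period takes time $\hat O(N\sqrt M+tN\kappa)=\hat O(N\sqrt M)$. There are $O(\ell M^{1/3})$ periods, and the total is $\hat O(NM^{5/6})$.

*The feedback.* At the end, Eqs. (22) and (23) give $0\le V-\phi\le(1-\gamma)\epsilon$. An optimal action $a$ of the original problem then has
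$$s_a=(A(V-\phi))_a\le(1-\gamma)\epsilon.$$
Let $\pi(u)$ be an original action of least slack at $u$. Eq. (6) gives Eq. (20).

By a union bound, all random constructions succeed with probability at least $1/2$. The conditions $s\ge0$ and $s_{\pi(u)}\le(1-\gamma)\epsilon$ imply Eq. (20) on their own, and they are checked in $O(N)$ operations. We restart if the check fails, or if a run breaks down or exceeds its time bound.

Q.E.D.

## 5 Applications

### 5.1 Several interacting stocks

The harvesting model of [1] has the state equation $\dot x=g(x)-u$ for one stock. Consider instead a fixed number $d$ of stocks, on a grid with $n$ points, with time step $\tau$ and discount rate $\delta$, where $\delta\tau\le1$. Allow a bounded number of harvest decisions and random shocks in each state. Distribute each successor state over the $d+1$ corners of its grid simplex. Then $N=O(n)$ and $\gamma=e^{-\delta\tau}$.

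With one-period profits scaled to $[-1,1]$, Theorem 4.1 gives a globally $\epsilon$-optimal feedback for this discrete model in an expected number of
$$n^{11/6+o(1)}\log^{O(1)}\frac{2n}{\epsilon\delta\tau}$$
operations. The exponent does not depend on $d$. Growth and profit need not be concave, and the optimal process need not approach an equilibrium. The discretization error is a separate matter.

### 5.2 The undiscounted problem

Since the discount enters only through a logarithm, it may be chosen extremely small.

**Proposition 5.1 Long run average cost** *Suppose that the equation*
$$\rho+b(u)=\min_{a\in\mathcal A(u)}\{c_a+(Pb)_a\}$$
*has a solution with constant $\rho$ and $0\le b\le\beta$, where the bound $\beta$ is known. Let $0<\epsilon<1$. Then a feedback with long run average cost at most $\rho+\epsilon$ from every state can be found in an expected number of $N^{1+o(1)}M^{5/6}\log^{O(1)}(2N(\beta+1)/\epsilon)$ operations.*

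**Proof:** Put $1-\gamma=\epsilon/(\beta+1)$. The function $\psi=\rho/(1-\gamma)+b$ satisfies $(A\psi)_a\ge c_a$ for the minimizing actions. Telescoping gives $V\le\psi$. Theorem 4.1 supplies $\pi$ with $V^\pi\le\psi+1$.

Let $P_\pi^\infty$ be the Cesàro limit of the powers of $P_\pi$. The average cost of $\pi$ is
$$P_\pi^\infty c_\pi=(1-\gamma)P_\pi^\infty V^\pi\le\rho+(1-\gamma)(\beta+1)=\rho+\epsilon.$$

Q.E.D.

## 6 Summary and Conclusions

For every finite discounted stochastic problem with normalized costs, a certified $\epsilon$-optimal feedback can be found in an expected number of $N^{11/6+o(1)}$ real arithmetic operations, up to a power of the logarithm of the horizon and of $1/\epsilon$.

The result rests on Proposition 4.1, which bounds the response of every action to a point source by a hitting probability of the reversed chain. Random stopping sets make these probabilities small in total. The least squares problems on the central path then have a nearly sparse representation, and each is solved at an amortized cost of about $NM^{1/3}$ operations.

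The improvement concerns sparse problems. For dense transition matrices the bound of [5] remains better. The algorithm has not been implemented, and we do not claim that the exponent $11/6$ is optimal. Whether almost linear time is possible is left open.
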